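# When Is Learning Scalable for Linear-Quadratic Control of Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial decay of the individual Q-functions is the usual reason to expect that a large network can learn to control itself from few samples. We determine when this expectation is correct for networked linear-quadratic regulators with spatially exponentially decaying dynamics and a known stabilizing gain. Let $\gamma$ be the decay rate and $\lambda$ the spectral radius of the matrix $[e^{-\gamma\,\mathrm{dist}(i,j)}]$. On every network of $N$ agents, $O(\min\{\lambda^2,N\})$ time steps suffice to reach any fixed accuracy per agent. Lower bounds then give a sharp threshold on graphs of maximum degree $q$, at $\gamma=\beta:=\ln(q-1)$. For $\gamma>\beta$, the minimax regret per agent is $T^{2\gamma/(4\gamma-\beta)}$ up to logarithms of $T$, and a distributed algorithm attains it for all $N$. For $\gamma<\beta$, learning takes $N^{\min\{1,\,2-2\gamma/\beta\}+o(1)}$ steps on almost every regular graph, even for a centralized learner with a simulator. The obstruction is a set of collective modes that every near-optimal controller excites until it has learned them. It occurs even when each individual Q-function is local and known in advance, up to a vanishing error.

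## I. INTRODUCTION

Large networked systems are attractive targets for learning because each agent interacts strongly with only a few others. When the model is known, this locality makes truncated controllers near-optimal for the linear quadratic regulator (LQR) [2]–[5]. When it is unknown, the scalable actor-critic approach [6] uses the spatial decay of individual Q-functions to learn from local data. Olsson, Zhang, Tegling and Li [1] proved such decay for network LQR with spatially exponentially decaying (SED) dynamics on arbitrary graphs. They built a distributed algorithm on it and left its stability and sample complexity open. Behind these questions lies a more basic one: on which networks does spatial decay allow learning in a time that does not grow with the number of agents?

Existing guarantees do not answer this. Distributed policy gradient is analyzed in [7], assuming access to localized gradients. For sparse plants, [8] obtains a sample complexity sublinear in the dimension from a model that is accurate in operator norm. Regret of order $\sqrt T$ is known for centralized [10] and partially nested [9] LQR, with constants polynomial in the dimension.

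On the other hand, known lower bounds rely on an unstructured model [10], poor controllability [11], or the absence of a stabilizing controller [12]. They do not address a stable, well-conditioned network whose Q-functions are local.

**Contributions.** In Section III, we bound the learning time of every SED network by one spectral quantity. We also prove a lower bound, valid for all algorithms, that matches this bound on almost every regular graph and on grids with power-law coupling. Together they locate the threshold for scalable learning and give the optimal exponent on each side of it. The lower bound shows that Q-function decay does not imply scalability. In Section IV, we give the algorithm behind the upper bounds. It is model-based and adaptive, and it never needs a model that is accurate in operator norm.

**Notation.** We write $\|\cdot\|$ for the Euclidean and induced norms, and $\|\cdot\|_F$ for the Frobenius norm. The block of $X$ belonging to agents $i,j$ is $[X]_{ij}$, and the block row of agent $i$ is $[X]_{i:}$. Unless stated otherwise, $C$ is a positive constant that may change between occurrences and depends only on the number $\Gamma$ in Assumption 1.

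## II. Preliminaries & Problem Setup

### A. Network LQR for SED Systems

A network is a set $[N]$ of agents with a symmetric distance function that satisfies the triangle inequality and $\mathrm{dist}(i,i)=0$. On a connected graph we use the graph distance. Let $\mathcal N_i^\kappa=\{j:\mathrm{dist}(i,j)<\kappa\}$. Agent $i$ has state $x_i\in\mathbb R^{n_i}$ and input $u_i\in\mathbb R^{m_i}$, and

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(0)=0,$$

with independent $w(t)\sim\mathcal N(0,I)$. The stage cost is $c(t)=x(t)^\top Sx(t)+u(t)^\top Ru(t)$, where $S$ and $R$ are block diagonal. We write $z=(x,u)$, $z_i=(x_i,u_i)$, $\Theta=[A\ B]$ and $[\Theta]_{ij}=[[A]_{ij}\ [B]_{ij}]$.

Let $J(K)\in[0,\infty]$ be the average cost of $u=Kx$. Let $K^*$ be the optimal centralized gain and $J^*=J(K^*)$.

**Definition 1** ([1], [4]). A matrix $X$ is *$(\tau,\rho)$-stable* if $\|X^k\|\le\tau e^{-\rho k}$ for all $k\ge0$. It is *$(\Gamma,\gamma)$-SED* if $\|[X]_{ij}\|\le\Gamma W_{ij}$ for all $i,j$, where

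$$W_{ij}:=e^{-\gamma\,\mathrm{dist}(i,j)}.$$

**Assumption 1.** Fix $\gamma>0$ and $\Gamma\ge2$. The learner knows $\gamma$, $\Gamma$, the network, $S$, $R$ and a gain $K_0$. The numbers $n_i$, $m_i$, $\|K_0\|$ are at most $\Gamma$, and the eigenvalues of $S$ and $R$ lie in $[1/\Gamma,\Gamma]$. The unknown plant is *admissible*: $A$ and $B$ are $(\Gamma,\gamma)$-SED with norms at most $\Gamma$, and $A+BK_0$ is $(\Gamma,1/\Gamma)$-stable.

This is the setting of [1], with $S$ positive definite and all bounds uniform in $N$.

**Problem Statement.** An algorithm chooses $u(t)$ from past observations. It may randomize, and it knows the horizon $T$. Its regret per agent is

$$\mathrm{Reg}_T=\frac1N\Big(\mathbb E\sum_{t=0}^{T-1}c(t)-TJ^*\Big).$$

For a given network, let $\mathcal R(T)$ be the infimum over algorithms of the supremum of $\mathrm{Reg}_T$ over admissible plants, for the worst choice of the known data $(n_i,m_i,S,R,K_0)$. The *learning time* is

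$$T_\varepsilon=\min\{T:\ \mathcal R(T')\le\varepsilon T'\text{ for all }T'\ge T\}.$$

A family of networks is *scalable* if $T_\varepsilon$ is bounded over the family for every $\varepsilon>0$. We want to know how $T_\varepsilon$ depends on the network.

### B. Preliminaries: Q-functions and Simulators

The individual Q-function of agent $i$ under a stabilizing gain $K$ is the relative action-value function of that agent's own stage cost. Up to an additive constant, it is a quadratic form $z^\top H_i^Kz$. Following [1], it is *SED away from $i$* if $\|[H_i^K]_{lj}\|$ decays exponentially in $\max\{\mathrm{dist}(i,l),\mathrm{dist}(i,j)\}$.

A *simulator call* submits an arbitrary pair $(x,u)$, at no cost, and returns $Ax+Bu+w$ with fresh noise. A trajectory of length $T$ is a special case of $T$ adaptive calls.

## III. The Threshold for Scalable Learning

The relevant measure of a network is the spectral radius of its decay kernel $W$. Put

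$$\lambda:=\|W\|\ge1,\qquad \ell:=\min\{\lambda^2,N\}.$$

**Theorem 1.** *For every network and every $\varepsilon\in(0,1/2)$,*

$$T_\varepsilon\le C\,\ell\,\varepsilon^{-3}\ln^6(1/\varepsilon).$$

In particular, every family with bounded $\lambda$ is scalable, without even a factor $\ln N$. The proof is in Appendix C.

Our main result shows that the dependence on $\ell$ cannot be avoided. To compare the two theorems, note that $\lambda\ge Ne^{-\gamma D}$ on a network of diameter $D$. The proof is in Appendix B.

**Theorem 2.** *There are absolute constants $\Gamma_0,C_0,c_0>0$ with the following property. Let $\Gamma\ge\Gamma_0$, and consider a network with $N\ge2$ agents and diameter $D$. Suppose that*

$$C_0\ln N\le T\le c_0\min\Big\{N,\ \frac{N^2e^{-2\gamma D}}{\ln N}\Big\}.\tag{1}$$

*Take $n_i=2$, $m_i=1$, $S=I$, $R=I$ and $K_0=0$. There is a distribution on admissible plants such that:*

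*(a) Every algorithm has $\mathrm{Reg}_T\ge c_0T$ on average over the plant.*

*(b) Every algorithm that returns a gain $K$ after at most $T$ simulator calls has $J(K)-J^*>c_0N$ with probability at least $0.9$.*

*(c) For each of the two choices $K=K_0$ and $K=K^*$, there are fixed matrices $H_i^\circ$, zero outside the block of agent $i$, such that almost surely*

$$\max_i\|H_i^K-H_i^\circ\|\le C_0\sqrt{T/N}.$$

*Moreover, $\mathcal R(T)\ge c_0T$ on any network that can be partitioned into groups, each satisfying (1) with its own size and diameter.*

**Remark 1.** The hard plants are decoupled except on a random subspace of dimension $r=10T$. This adds entries of size about $\sqrt r/N$ to $A$ and $B$, and it changes each Q-function by only $O(\sqrt{r/N})$. Its loop gain, however, does not shrink with $N$. A good controller must react to fresh noise, and it cannot separate that noise from activity in a subspace it has not yet learned. The hidden modes therefore grow exponentially unless the controller acts badly a constant fraction of the time.

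We now state the consequences for graphs of bounded degree. They are proved in Appendix D.

**Corollary 3.** *Let $\Gamma\ge\Gamma_0$, $q\ge3$ and $\beta=\ln(q-1)$. Let $\mathcal R_q(T)$ be the supremum of $\mathcal R(T)$ over connected graphs of maximum degree at most $q$. Here $C$ may also depend on $q$ and $\gamma$.*

*(a) If $\gamma>\beta$, then for all large $T$,*

$$C^{-1}T^{\frac{2\gamma}{4\gamma-\beta}}\le\mathcal R_q(T)\le CT^{\frac{2\gamma}{4\gamma-\beta}}\ln^3T.$$

*Algorithm 1 attains the upper bound with radius $\kappa=O(\ln T)$.*

*(b) If $\gamma<\beta$, then $\mathcal R_q(T)\ge c_0T$ for all large $T$. For fixed $\varepsilon<c_0$, a uniformly random $q$-regular graph on $N$ vertices has, with probability tending to one,*

$$T_\varepsilon=N^{\min\{1,\ 2-2\gamma/\beta\}+o(1)}.$$

*No sequence of graphs of maximum degree $q$ has a larger exponent.*

As $\gamma$ decreases to $\beta$, the regret exponent thus rises from $1/2$ to $2/3$. Below $\beta$ it equals $1$.

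**Remark 2.** Suppose that $\beta/2<\gamma<\beta$ and $T\le N^{2-2\gamma/\beta}$. Random regular graphs have $D=(1+o(1))\ln N/\beta$ [20]. The error in Theorem 2(c) is then at most $C_0e^{-(\gamma-\beta/2-o(1))D}$. Hence the Q-functions of the hard plants are SED away from $i$ with constants independent of $N$, which is stronger than the decay proved in [1]. Yet by Theorem 2(b), every method that outputs a near-optimal gain needs polynomially many samples. This includes the actor-critic algorithm of [1].

For homogeneous networks, we can also say exactly when any amount of decay is enough.

**Corollary 4.** *Let $\Gamma\ge\Gamma_0$. A family of finite connected vertex-transitive graphs of bounded degree is scalable for every $\gamma>0$ if and only if the supremum of $|\mathcal N_i^\kappa|$ over the family is $e^{o(\kappa)}$.*

## IV. Algorithm Design

Theorem 2 shows that a model can be accurate for every agent and still produce a bad gain. We therefore use the model only to decide how to respond to a disturbance, as in disturbance-feedback control [15]. A separate online filter estimates the disturbances. It only has to be accurate along the trajectory that actually occurs, a principle that goes back to classical adaptive control [14].

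The parameters are integers $2\le T_0\le T$ and $h\ge1$, and a radius $\kappa$ with $\ln T_0/(2\gamma)<\kappa\le\infty$.

### A. Local Model Estimation

For $t<T_0$, apply $u(t)=K_0x(t)+\zeta(t)$ with independent $\zeta(t)\sim\mathcal N(0,I)$. Let

$$\mathcal I_i=\{j:T_0W_{ij}^2\ge1\}\subseteq\mathcal N_i^\kappa.$$

Agent $i$ regresses $x_i(t+1)$ on $(z_j(t))_{j\in\mathcal I_i}$ by least squares over $1\le t<T_0$. It projects the result, in Frobenius norm, onto the convex set

$$\{\theta:\ \|\theta\|_F\le2\Gamma^2,\ \ \|\theta_j\|_F\le2\Gamma^2W_{ij}\text{ for all }j\in\mathcal I_i\}.$$

This set contains the true blocks. Setting all other blocks to zero gives an estimate $\widehat\Theta$ with $\|\widehat\Theta\|\le2\Gamma^2\lambda$.

### B. Distributed Planning

Consider the $h$-step LQR problem with initial state $\xi$, in the variables $(x_k,u_k)_{k<h}$. Let $\mathcal S=\mathrm{diag}(S,R,\dots,S,R)$, and let $\mathcal C$ map these variables to

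$$(x_0,\ x_1-Ax_0-Bu_0,\ \dots,\ x_{h-1}-Ax_{h-2}-Bu_{h-2}).$$

With $\mathbf y$ collecting the variables and the multipliers, the optimality conditions are

$$\mathcal L\mathbf y=\iota\xi,\qquad \mathcal L=\begin{pmatrix}\mathcal S&\mathcal C^\top\\ \mathcal C&0\end{pmatrix},\qquad \iota\xi=(0;\ \xi,0,\dots,0).$$

Define $\widehat{\mathcal L}$ in the same way from $\widehat\Theta$. Both matrices have norm at most $4\Gamma^2\lambda$. Put $\alpha=(4\Gamma^2\lambda)^{-2}$. Starting from $\mathbf y=0$, run $\lceil h/\alpha\rceil$ steps of Landweber's iteration [16]:

$$\mathbf y\leftarrow\mathbf y+\alpha\widehat{\mathcal L}(\iota\xi-\widehat{\mathcal L}\mathbf y).\tag{2}$$

Define $\widehat M_k\xi:=u_k-K_0x_k$ from the final iterate. Each step uses messages only between $i$ and $\mathcal I_i$. Stopping early keeps $\widehat M_k$ bounded even if the estimated model is unstable.

### C. Online Disturbance Estimation

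Let $\pi$ be a positive vector with $W\pi=\lambda\pi$. It exists by the Perron–Frobenius theorem and depends only on the known network. Put

$$\omega_{ij}=\begin{cases}W_{ij}\pi_i/(\lambda\pi_j)&\text{if }\lambda^2\le N,\\ 1/N&\text{otherwise,}\end{cases}\qquad \eta=h^{-2}\sqrt{\ell/T}.$$

Agent $i$ keeps matrices $\theta_{ij}$ for $j\in\mathcal N_i^\kappa$ and computes

$$e_i(t)=x_i(t+1)-\sum_{j\in\mathcal N_i^\kappa}\theta_{ij}z_j(t),\qquad \mu_i(t)=\sum_{j\in\mathcal N_i^\kappa}\omega_{ij}\|z_j(t)\|^2.$$

Its estimate $\widehat w_i(t)$ is $e_i(t)$ with each coordinate clipped to $[-\sqrt h,\sqrt h]$. If $\eta\mu_i(t)\le1/2$, it also makes the least-mean-squares update

$$\theta_{ij}\leftarrow\theta_{ij}+\eta\,\omega_{ij}\,e_i(t)z_j(t)^\top.\tag{3}$$

### D. Adaptive Control of Network LQR

**Algorithm 1.**

1. Explore for $T_0$ steps and compute $\widehat\Theta$.
2. Set $\theta_{ij}=0$, and set $\widehat w(s)=0$ for $s<T_0$.
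3. For $t=T_0,\dots,T-1$:
   - Apply $u(t)=K_0x(t)+\sum_{k<h}\widehat M_k\widehat w(t-1-k)$.
   - Observe $x(t+1)$, form $\widehat w(t)$, and apply (3) at every agent with $\eta\mu_i(t)\le1/2$.
   - Run (2) with $\xi=\widehat w(t)$ and store $\widehat M_k\widehat w(t)$ for $k<h$.

If $K_0$ is $\kappa$-truncated, as in [1], all communication is within $\kappa$-neighborhoods. Each time step uses $O(\lambda^2h)$ rounds of it.

To state the guarantee, let $\lambda_\kappa$ be the norm of $W$ after the entries with $\mathrm{dist}(i,j)<\kappa$ are set to zero. Define the effective number of neighbors

$$d(s)=\frac1N\sum_{i,j}\min\{1,sW_{ij}^2\}.$$

**Theorem 5.** *On every network and every admissible plant, Algorithm 1 satisfies $\mathbb E\|x(t)\|^2\le Ch^4N$ for all $t\le T$, and*

$$\mathrm{Reg}_T\le C\Big(T_0+Te^{-h/C}+h^3T\,\frac{d(T_0)}{T_0}+h^4\sqrt{\ell T}+h^5T\lambda_\kappa^2\Big).\tag{4}$$

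The proof is in Appendix C.

## V. Examples

**Power-law coupling.** On the grid $\{1,\dots,L\}^k$, take $\mathrm{dist}(i,j)=\ln(1+\|i-j\|_1)$. SED then means that couplings decay like $(1+\|i-j\|_1)^{-\gamma}$. For $\gamma>k$, the row sums of $W$ are bounded, so the grids are scalable. For $\gamma<k$, the largest row sum and $Ne^{-\gamma D}$ both have order $N^{1-\gamma/k}$, and hence so does $\lambda$. For fixed $\Gamma\ge\Gamma_0$ and $\varepsilon<c_0$, Theorems 1 and 2 give

$$\min\Big\{N,\frac{N^{2-2\gamma/k}}{\ln N}\Big\}\lesssim T_\varepsilon\lesssim\min\{N,N^{2-2\gamma/k}\}.$$

**Trees.** Root a finite tree of maximum degree $q$ at a leaf. Let $U_{ij}=1$ if $j$ is the parent of $i$, and $U_{ij}=0$ otherwise. Then $\|U\|\le e^{\beta/2}$. Following paths through common ancestors gives the entrywise bound

$$W\le\sum_{a,b\ge0}e^{-\gamma(a+b)}U^a(U^\top)^b.$$

For $\gamma>\beta/2$ we get $\lambda\le(1-e^{\beta/2-\gamma})^{-2}$. Thus, when $\beta/2<\gamma<\beta$, trees are scalable and random regular graphs are not, although neighborhoods can grow at the same rate in both.

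## VI. Conclusions and Future Work

We have bounded the learning time of every SED network by the squared spectral radius of its decay kernel. On graphs of bounded degree, decay faster than the growth rate guarantees scalable learning. Slower decay permits hidden collective modes, which individual Q-functions barely register.

Several questions remain. At $\gamma=\beta$, Theorem 1 gives $T_\varepsilon=O(\ln^2N)$, and we do not know whether $T_\varepsilon$ is bounded. Our lower bound does not match the upper bound on every individual graph. Finally, the upper bounds concern an adaptive controller. It is open whether a fixed gain can be learned as quickly below the threshold.

## APPENDIX

### A. Auxiliary facts

We use two standard Gaussian estimates.

**(G1)** If $g\sim\mathcal N(a,\sigma^2I_k)$, then $\mathbb P(\|g\|^2\le\sigma^2k/2)\le e^{-k/16}$. If $a=0$, then also $\mathbb P(\|g\|^2\ge2\sigma^2k)\le e^{-k/8}$. Both are Chernoff bounds.

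**(G2)** A $k\times l$ standard Gaussian matrix has norm greater than $\sqrt k+\sqrt l+s$ with probability at most $e^{-s^2/2}$ [19].

Let $P$ be the stabilizing Riccati solution and $L_*=A+BK^*$. Define

$$M_k=(K^*-K_0)L_*^k,\qquad v(t)=u(t)-K_0x(t),\qquad v^*(t)=\sum_{k<t}M_kw(t-1-k).$$

**Lemma 6.** *For an admissible plant, $\|P\|,\|K^*\|\le C$ and $\|L_*^k\|\le Ce^{-k/C}$. Every algorithm with finite second moments satisfies*

$$N\,\mathrm{Reg}_T\le C\sum_{t<T}\mathbb E\|v(t)-v^*(t)\|^2.$$

*Proof.* Comparison with $K_0$ gives $S\preceq P\preceq CI$. The identity $P=S+K^{*\top}RK^*+L_*^\top PL_*$ then bounds $K^*$ and gives $L_*^\top PL_*\preceq(1-1/C)P$. This proves the first claims.

Since $J^*=\operatorname{tr}P$, completing squares gives

$$N\,\mathrm{Reg}_T=\sum_{t<T}\mathbb E\big\|(R+B^\top PB)^{1/2}(u(t)-K^*x(t))\big\|^2-\mathbb E\,x(T)^\top Px(T).$$

Let $x^*$ be the trajectory under $K^*$ with the same noise. Then $v^*=(K^*-K_0)x^*$, so

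$$u-K^*x=(v-v^*)-(K^*-K_0)(x-x^*).$$

The difference $x-x^*$ is the response of the stable system $(A+BK_0,B)$ to $v-v^*$. This system has $l_2$ gain at most $C$. ∎

### B. Proof of our main result: Theorem 2

Throughout, $C_0$ is sufficiently large and $c_0$ is sufficiently small.

**The plants.** Put $r=10T\le N$ and write $x_i=(y_i,p_i)$. Let $V$ be uniformly distributed among the $N\times r$ matrices with orthonormal columns. Independently, let $Z=[Z_1\ Z_2]\in\mathbb R^{r\times2r}$ have independent $\mathcal N(0,1/r)$ entries. Consider

$$\begin{aligned}y(t+1)&=VZ\phi(t)+w^y(t),\qquad \phi(t)=\begin{pmatrix}2^{-3}V^\top y(t)\\ 2^{17}V^\top u(t)\end{pmatrix},\\ p(t+1)&=y(t)+u(t)+w^p(t).\end{aligned}\tag{5}$$

For $Z=0$ the agents are decoupled, and $u=-y/2$ is optimal.

Let $\mathcal A$ be the event that

- $\|Z\|\le4$;
- every row of $V$ has squared norm at most $4r/N$;
- every entry of $VZ_1V^\top$ and $VZ_2V^\top$ has absolute value at most $16\sqrt{r\ln N}/N$.

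A row of $V$ is distributed as the first $r$ coordinates of a normalized Gaussian vector in $\mathbb R^N$. Given a $V$ with the second property, each entry in the third is a centered Gaussian with standard deviation at most $4\sqrt r/N$. By (G1), (G2) and (1),

$$\mathbb P(\mathcal A^c)\le e^{-r/2}+N(e^{-r/8}+e^{-N/16})+4N^{-6}\le0.01.$$

On $\mathcal A$, the terms involving $Z$ contribute entries of size at most $2^{21}\sqrt{10c_0}\,e^{-\gamma D}$ to $A$ and $B$. Also $\|B\|\le1+2^{19}$. Since $\|2^{-3}Z_1\|\le1/2$, we have $\|A^k\|\le3\cdot2^{-k}$. The plant is therefore admissible with $\Gamma_0=2^{22}$. The distribution in the theorem is that of (5) conditioned on $\mathcal A$.

**Growth of the hidden modes.** Define

$$X=\sum_{t=1}^{T-2}\Big(\|VZ\phi(t-1)\|^2+\|u(t)+y(t)/2\|^2\Big).$$

**Lemma 7.** *Draw $(V,Z)$ without conditioning on $\mathcal A$. Let any algorithm make at most $T$ simulator calls and then control (5) from $x(0)=0$. Then $\mathbb P(X\ge2^{-10}NT)\ge0.99$.*

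Step 1 below is a Gaussian conditioning argument of the kind used for unstable plants in [12]. Planted subspaces appear in query lower bounds such as [13]. Here the plant is stable, and Step 2 shows that the controller itself supplies the amplification.

*Proof.* Include all the noise $w^p$ in the algorithm's random seed, so that $p$ carries no further information. A *transition* is a triple $(y,u,y^+)$ from a simulator call or from the run. Each has a vector $\phi$ as in (5).

Let $\mathcal F_t$ be generated by the seed and the transitions completed by time $t$ of the run. Then $u(t)$ is $\mathcal F_t$-measurable. By Bayes' rule, the law of $(V,Z)$ given $\mathcal F_t$ has a density with respect to the prior that is proportional to

$$\exp\sum\Big(\langle V^\top y^+,Z\phi\rangle-\tfrac12\|Z\phi\|^2\Big),\tag{6}$$

where the sum is over those transitions.

Let $Y_t\subseteq\mathbb R^N$ be spanned by all vectors of the simulator transitions and by $y(s),u(s)$ for $s<t$. Then $\dim Y_t\le5T=r/2$. Put $Y_t^+=Y_t+\mathrm{span}\{y(t)\}$. Let $\Pi_t$ be the orthogonal projection of $\mathbb R^r$ onto $(V^\top Y_t)^\perp$, which has rank at least $r/2$. We track

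$$\xi_t=\|\Pi_tV^\top y(t)\|.$$

*Step 1: new directions persist.* Condition on $\mathcal F_t$ and $V$. Let $\mathcal Q_t$ be the span of the vectors $\phi$ in (6). The density depends on $Z$ only through its restriction to $\mathcal Q_t$. Hence the restriction to $\mathcal Q_t^\perp$ keeps its prior law and is independent of the restriction to $\mathcal Q_t$.

Let $\sigma_t$ be the distance from $\phi(t)$ to $\mathcal Q_t$. Since $\mathcal Q_t\subseteq V^\top Y_t\oplus V^\top Y_t$,

$$\sigma_t^2\ge2^{-6}\xi_t^2+2^{34}\|\Pi_tV^\top u(t)\|^2.$$

The vector $V^\top y(t+1)$ is the sum of an $\mathcal N(0,(1+\sigma_t^2/r)I_r)$ vector and an independent vector. The projection $\Pi_{t+1}$ is fixed by the conditioning. By (G1), except with probability $e^{-r/32}$,

$$\xi_{t+1}^2\ge\frac{r+\sigma_t^2}4\ge\frac r4+2^{-8}\xi_t^2+2^{32}\|\Pi_tV^\top u(t)\|^2.\tag{7}$$

For $t\ge1$, let $\bar y(t)$ be the component of $y(t)$ orthogonal to $Y_t$. It is almost surely nonzero. Applying (G1) to the noise $w^y(t-1)$ gives, except with probability $e^{-N/32}$,

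$$\|\bar y(t)\|^2\ge N/4.\tag{8}$$

*Step 2: the controller cannot cancel them.* For $t\ge1$, decompose

$$u(t)=a_ty(t)+u^\parallel(t)+u^\perp(t),\qquad u^\parallel(t)\in Y_t,\quad u^\perp(t)\perp Y_t^+.$$

Then $\Pi_tV^\top u(t)=a_t\Pi_tV^\top y(t)+\Pi_tV^\top u^\perp(t)$. On the event

$$\mathcal E_t=\{a_t\langle\Pi_tV^\top y(t),V^\top u^\perp(t)\rangle\ge0\}$$

we therefore have

$$\|\Pi_tV^\top u(t)\|^2\ge a_t^2\xi_t^2.\tag{9}$$

Let $O_t$ be the reflection that equals $I$ on $Y_t^+$ and $-I$ on its orthogonal complement. It is $\mathcal F_t$-measurable. Replacing $V$ by $O_tV$ preserves both the prior and (6), so it preserves the law of $V$ given $\mathcal F_t$.

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the restriction of $V^\top$ to $Y_t^+$. These $\sigma$-fields increase with $t$. The replacement fixes this restriction, and hence fixes $\Pi_tV^\top y(t)$. It changes the sign of $V^\top u^\perp(t)$. Thus $\mathbb P(\mathcal E_t\mid\mathcal G_t)\ge1/2$. Also $\mathcal E_t\in\mathcal G_{t+1}$, because $u^\perp(t)\in Y_{t+1}$.

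Put $T'=T-3$. By the Azuma–Hoeffding inequality, at least $3T'/8$ of the events $\mathcal E_1,\dots,\mathcal E_{T'}$ occur, except with probability $e^{-T'/32}$.

*Step 3: either cost or growth.* Assume that this count holds, that (7) and (8) hold at all relevant times, and that $\|w^y(T-3)\|^2\le2N$. The total failure probability is at most

$$Te^{-r/32}+Te^{-N/32}+e^{-T'/32}+e^{-N/8}\le0.01.$$

Call $t\in\{1,\dots,T'\}$ *costly* if $\|u(t)+y(t)/2\|^2>N/64$. If at least $T'/8$ times are costly, then $X\ge NT'/512\ge2^{-10}NT$.

Otherwise, at least $T'/4$ times satisfy $\mathcal E_t$ and are not costly. At such a time, the component of $u(t)+y(t)/2$ along $\bar y(t)$ is $(a_t+\frac12)\bar y(t)$. By (8), $|a_t+\frac12|\le\frac14$, so $|a_t|\ge\frac14$. Then (7) and (9) give $\xi_{t+1}^2\ge2^{28}\xi_t^2$.

At every other time, (7) gives $\xi_{t+1}^2\ge2^{-8}\xi_t^2$. It also gives $\xi_1^2\ge r/4\ge1$. Consequently,

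$$\|y(T-2)\|^2\ge\xi_{T-2}^2\ge2^{7T'-6T'}=2^{T'}.$$

It follows that $X\ge\|VZ\phi(T-3)\|^2\ge2^{T'-1}-2N\ge NT$, since $T\ge C_0\ln N$. ∎

**Proof of (a).** Fix a plant in $\mathcal A$. We have

$$\|y\|^2+\|u\|^2+\|y+u\|^2=\tfrac32\|y\|^2+2\|u+y/2\|^2,$$

and $\mathbb E\|y(t)\|^2=N+\mathbb E\|VZ\phi(t-1)\|^2$. Keeping the costs of $y(t)$, $u(t)$ and $p(t+1)$ for $1\le t\le T-2$ gives

$$\mathbb E\sum_{t<T}c(t)\ge\tfrac52N(T-2)+\mathbb EX.$$

The feedback $u=-\frac12(I-VV^\top)y$ has $V^\top u=0$ and is stabilizing. In stationarity it gives $\mathbb E\|V^\top y\|^2\le4r/3$. Hence

$$J^*\le\tfrac32(N-r)+\tfrac83r+N\le\tfrac52N+2r.$$

By (1), $5N+2rT\le2^{-12}NT$. Therefore

$$N\,\mathrm{Reg}_T\ge\mathbb EX-2^{-12}NT.\tag{10}$$

Lemma 7 gives $\mathbb P(X\ge2^{-10}NT\mid\mathcal A)\ge0.98$. Averaging (10) over the plant proves (a).

**Proof of (b).** After the simulator calls, run the returned gain $K$ from $x(0)=0$. Given the plant and $K$, the state covariance increases with $t$, so each expected stage cost is at most $J(K)$.

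Let $\mathcal B=\mathcal A\cap\{J(K)-J^*\le c_0N\}$. On $\mathcal B$, (10) gives

$$\mathbb E[X\mid V,Z,K]\le(c_0+2^{-12})NT\le2^{-11}NT.$$

By Markov's inequality, $\mathbb P(X<2^{-10}NT)\ge\mathbb P(\mathcal B)/2$. Lemma 7 now gives $\mathbb P(\mathcal B)\le0.02$, so $\mathbb P(\mathcal B\mid\mathcal A)<0.1$.

**Proof of (c).** Let $\mathcal V$ be the range of $V$. Splitting each of $y,p,u$ along $\mathcal V\oplus\mathcal V^\perp$ separates both (5) and its cost into two independent problems. The problem on $\mathcal V^\perp$ does not involve $Z$.

Put $\Phi=\binom IK\Theta$. Let $\Phi_\circ$ be the same matrix for $Z=0$, with the zero gain or that plant's optimal gain, respectively. Both matrices respect the splitting, and they agree on $(\mathcal V^\perp)^3$. So $\Phi^k-\Phi_\circ^k$ has range in $\mathcal V^3$. By Lemma 6 and the row bound on $V$,

$$\|\Phi^k\|,\|\Phi_\circ^k\|\le Ce^{-k/C},\qquad \|[\Phi^k-\Phi_\circ^k]_{i:}\|\le Ce^{-k/C}\sqrt{r/N},$$

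with $C$ absolute. Since agent $i$ pays $\|z_i\|^2$,

$$H_i^K=\sum_{k\ge0}[\Phi^k]_{i:}^\top[\Phi^k]_{i:}.$$

Let $H_i^\circ$ be the same sum for the decoupled matrix $\Phi_\circ$. Subtracting term by term proves (c).

**Partitions.** Put independent plants from (a) on the groups, with no coupling between groups. The resulting plant is admissible, and both the cost and $J^*$ add over groups. An algorithm for the whole network induces a randomized algorithm for one group, by simulating the others. Apply (a) to each group and sum. ∎

### C. Proofs of Theorems 5 and 1

We prove one lemma for each component of Algorithm 1.

**Lemma 8.** $\mathbb E\|\widehat\Theta-\Theta\|_F^2\le CN\,d(T_0)/T_0$.

*Proof.* Fix $i$ and put $d_i=\sum_j\min\{1,T_0W_{ij}^2\}\ge1$. Then

$$|\mathcal I_i|\le d_i,\qquad \sum_{j\notin\mathcal I_i}\|[\Theta]_{ij}\|_F^2\le Cd_i/T_0.\tag{11}$$

We show that row $i$ has mean squared error at most $Cd_i/T_0$. The projection makes this error at most $C$ in all cases. We may therefore assume that $d_i/T_0$ is below a small constant.

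Let $g(t)=(z_j(t))_{j\in\mathcal I_i}$, of dimension $k\le2\Gamma d_i$. Put $s=T_0-1$ and $\Sigma=s^{-1}\sum_{t=1}^sg(t)g(t)^\top$. Stability implies that the Gaussian vector $(z(t))_{t\le s}$ has covariance of norm at most $C$. The fresh noise $(w(t-1),\zeta(t))$ gives $\mathrm{Cov}\,z(t)\succeq\nu I$, where $\nu=(1+\Gamma)^{-2}$.

For a unit vector $a$, the variable $s\,a^\top\Sigma a$ is thus a sum of $s$ independent $\chi_1^2$ variables with weights in $[0,C]$. Bernstein's inequality and a $1/4$-net of the sphere [18] give

$$\mathbb P(\|\Sigma-\mathbb E\Sigma\|>\nu/2)\le2\cdot9^ke^{-s/C}\le C/T_0.$$

This event contributes at most $C/T_0$ to the mean squared error.

Outside it, $\Sigma\succeq\nu I/2$. Put $b(t)=\sum_{j\notin\mathcal I_i}[\Theta]_{ij}z_j(t)$. The least-squares error on $\mathcal I_i$ is

$$s^{-1}\sum_t(w_i(t)+b(t))\,g(t)^\top\Sigma^{-1}.$$

Orthogonality of martingale differences gives $\mathbb E\|s^{-1}\sum_tw_i(t)g(t)^\top\|_F^2\le Ck/s$. Orthogonal projection onto the regressors is a contraction, so

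$$\Big\|s^{-1}\sum_tb(t)g(t)^\top\Sigma^{-1/2}\Big\|_F^2\le s^{-1}\sum_t\|b(t)\|^2.$$

The right side has expectation at most $Cd_i/T_0$ by (11). The final projection does not increase the error, and (11) also covers the omitted blocks. Summing over $i$ proves the lemma. ∎

**Lemma 9.** *For every realization of $\widehat\Theta$ and every $\xi$,*

$$\sum_{k<h}\|\widehat M_k\xi\|^2\le Ch\|\xi\|^2,\qquad \sum_{k<h}\|\widehat M_k-M_k\|_F^2\le C\big(h^3\|\widehat\Theta-\Theta\|_F^2+Ne^{-h/C}\big).$$

*Proof.* With $j=\lceil h/\alpha\rceil$, iteration (2) returns $f(\widehat{\mathcal L})\iota\xi$, where $f$ is the polynomial

$$f(s)=\frac{1-(1-\alpha s^2)^j}{s}.$$

For $\alpha s^2\le1$, the numerator lies between $0$ and $\min\{1,j\alpha s^2\}$. Since $h\le j\alpha\le2h$, on this interval

$$|f(s)|\le\sqrt{2h},\qquad |f'(s)|\le4h,\qquad |f(s)-1/s|\le e^{-hs^2}/|s|.$$

The first bound proves the first claim.

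If $a,a'$ are eigenvectors of the symmetric matrices $\widehat{\mathcal L},\mathcal L$, the derivative bound gives

$$|a^\top(f(\widehat{\mathcal L})-f(\mathcal L))a'|\le4h\,|a^\top(\widehat{\mathcal L}-\mathcal L)a'|.$$

Squaring and summing over two orthonormal eigenbases yields

$$\|f(\widehat{\mathcal L})-f(\mathcal L)\|_F^2\le32h^3\|\widehat\Theta-\Theta\|_F^2.\tag{12}$$

Next, choosing $u_k=K_0x_k$ defines a right inverse of $\mathcal C$ of norm at most $C$. Hence $\mathcal C\mathcal S^{-1}\mathcal C^\top\succeq I/C$. As $\|\mathcal C\|\le C$, block inversion gives $\|\mathcal L^{-1}\|\le C$. It follows that $\|f(\mathcal L)-\mathcal L^{-1}\|\le Ce^{-h/C}$.

Let $\mathbf Y\xi$ consist of $x_k=L_*^k\xi$, $u_k=K^*x_k$ and the multipliers $-Px_k$, for $k<h$. The Riccati identities

$$P=S+A^\top PL_*,\qquad RK^*+B^\top PL_*=0$$

show that $\mathcal L\mathbf Y\xi-\iota\xi$ vanishes except in the rows of $(x_{h-1},u_{h-1})$. There it equals $-\Theta^\top PL_*^h\xi$. Therefore $\|f(\mathcal L)\iota-\mathbf Y\|\le Ce^{-h/C}$.

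This matrix has at most $\Gamma N$ columns, so its squared Frobenius norm is at most $CNe^{-h/C}$. For $\mathbf Y\xi$ we have $u_k-K_0x_k=M_k\xi$. Combining this with (12) proves the second claim. ∎

By Cauchy–Schwarz and Lemma 9, every finitely supported sequence $a(t)$ satisfies

$$\sum_t\Big\|\sum_{k<h}\widehat M_ka(t-1-k)\Big\|^2\le Ch^2\sum_t\|a(t)\|^2.\tag{13}$$

Clipping ensures that $\|\widehat w(t)\|^2\le\Gamma Nh$. Hence $\|v(t)\|^2\le Ch^4N$ for $t\ge T_0$, and stability of $A+BK_0$ gives the state bound in Theorem 5. Using (13) in the same way gives

$$\Xi:=\sum_{t<T}\mathbb E\|z(t)\|^2\le Ch^3NT.\tag{14}$$

The next lemma adapts the potential argument for least-mean-squares prediction [17] to the weights $\omega_{ij}$.

**Lemma 10.**

$$\sum_{t=T_0}^{T-1}\mathbb E\|\widehat w(t)-w(t)\|^2\le CN\big(h^2\sqrt{\ell T}+h^3T\lambda_\kappa^2+Te^{-h/2}\big).$$

*Proof.* In both cases of the definition, $\sum_i\omega_{ij}=1$. Thus $\sum_i\mu_i(t)\le\|z(t)\|^2$. Define

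$$\Psi_i=\sum_{j\in\mathcal N_i^\kappa}\|[\Theta]_{ij}-\theta_{ij}\|_F^2/\omega_{ij}.$$

Initially $\sum_i\Psi_i\le CN\ell$. Indeed, if $\lambda^2\le N$, then $\sum_jW_{ij}^2/\omega_{ij}=\lambda\sum_jW_{ij}\pi_j/\pi_i=\lambda^2$. Otherwise, $\sum_i\Psi_i\le N\|\Theta\|_F^2\le CN^2$.

Write $e_i=a_i+b_i+w_i$, where

$$a_i=\sum_{j\in\mathcal N_i^\kappa}([\Theta]_{ij}-\theta_{ij})z_j,\qquad b_i=\sum_{j\notin\mathcal N_i^\kappa}[\Theta]_{ij}z_j.$$

The SED property gives $\sum_i\|b_i\|^2\le C\lambda_\kappa^2\|z\|^2$.

An update changes $\Psi_i$ by $-2\eta e_i^\top a_i+\eta^2\mu_i\|e_i\|^2$. Whether it occurs is decided before $w(t)$ is drawn. Since $2a^\top(a+b)\ge\|a+b\|^2-\|b\|^2$ and $\eta\mu_i\le1/2$, the conditional expectation of this change is at most

$$-\tfrac\eta2\|a_i+b_i\|^2+\eta\|b_i\|^2+\Gamma\eta^2\mu_i.$$

Summing over the pairs $(i,t)$ at which an update occurs gives

$$\mathbb E\sum_{\text{updates}}\|a_i+b_i\|^2\le C\big(N\ell/\eta+\lambda_\kappa^2\Xi+\eta\Xi\big).$$

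At these pairs, $\|\widehat w_i-w_i\|\le\|a_i+b_i\|+\|\mathrm{clip}(w_i)-w_i\|$. The last term has mean square at most $Ce^{-h/2}$.

At every other pair, $2\eta\mu_i(t)>1$. The expected number of such pairs is therefore at most $2\eta\Xi$. Each has conditional mean squared error at most $Ch$.

The total is at most $C(N\ell/\eta+\lambda_\kappa^2\Xi+h\eta\Xi+NTe^{-h/2})$. Substituting (14) and the value of $\eta$ finishes the proof. ∎

*Proof of Theorem 5.* We bound the sum in Lemma 6. The times $t<T_0$ contribute at most $CNT_0$. By (13), the next $h$ times contribute at most $CNh^4$. For $t\ge T_0+h$,

$$v(t)-v^*(t)=\sum_{k<h}\widehat M_k(\widehat w-w)(t-1-k)+\sum_{k<h}(\widehat M_k-M_k)w(t-1-k)-\sum_{h\le k<t}M_kw(t-1-k).$$

The total mean square of the first term is bounded by (13) and Lemma 10. The noise in the second term is independent of $\widehat\Theta$. Its mean square is thus $\mathbb E\sum_{k<h}\|\widehat M_k-M_k\|_F^2$, which Lemmas 8 and 9 bound. The third term has mean square at most $CNe^{-h/C}$. Adding these bounds and dividing by $N$ gives (4). ∎

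*Proof of Theorem 1.* We have $\min\{1,a^2\}\le a$ for $a\ge0$, and $\sum_{i,j}W_{ij}\le N\lambda$. So for $s\ge\ell$,

$$d(s)\le\min\{N,\lambda\sqrt s\}\le\sqrt{\ell s}.$$

Take $\kappa=\infty$, $h=\lceil C_1\ln(1/\varepsilon)\rceil$ and $T_0=\lceil C_2\ell h^6/\varepsilon^2\rceil$, and let $T\ge C_3T_0/\varepsilon$. Choose $C_1,C_2,C_3$ large, in this order and depending only on $\Gamma$. Then each term of (4) is at most $\varepsilon T/5$. ∎

### D. Proofs of Corollaries 3 and 4

Above the threshold, the lower bound comes from the cost of exploration. The next lemma is a spatially constrained version of the sign-perturbation argument of [10].

**Lemma 11.** *Let $\Gamma\ge\Gamma_0$, and suppose that every $\mathcal N_j^\kappa$ contains at least $k$ agents. Then*

$$\mathcal R(T)\ge\tfrac12Tk\delta^2-6,\qquad \delta^2=\min\Big\{\frac1{2\sqrt{kT}},\ \frac{e^{-2\gamma\kappa}}{\lambda^2}\Big\}.$$

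*Proof.* In each column $j$ of an $N\times N$ matrix $\Delta$, give $k$ positions in $\mathcal N_j^\kappa$ independent uniform values $\pm\delta$. Set the other entries to zero. Then $|\Delta_{ij}|\le W_{ij}/\lambda$, so $\|\Delta\|\le1$. With $S=I$, $R=I$ and $K_0=0$, the plant

$$y(t+1)=w^y(t),\qquad p(t+1)=y(t)+\Delta u(t)+w^p(t)$$

is admissible. The feedback $u=-\Delta^\top y/2$ shows that

$$J^*\le3N-\tfrac12\|\Delta\|_F^2=3N-\tfrac12Nk\delta^2.$$

Fix an algorithm, and let expectations include the prior. Put $U_j=\mathbb E\sum_{t\le T-2}u_j(t)^2$ and $U=\sum_jU_j$. We may assume that $U$ is finite. Let $\bar\Delta_t$ be the posterior mean of $\Delta$ at time $t\le T-2$.

Fix one nonzero position $(i,j)$ and reveal all the other signs. This can only increase the mean square of its posterior mean. If $f_\pm$ are the two densities of the data, the posterior mean of the sign has mean square

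$$\frac12\int\frac{(f_+-f_-)^2}{f_++f_-}\le\frac14\int(f_+-f_-)\ln\frac{f_+}{f_-}.$$

Flipping the sign shifts the conditional mean of $p_i(s+1)$ by $2\delta u_j(s)$. By the chain rule for relative entropy, the right side averages to at most $\delta^2U_j$. Hence $\mathbb E\|\bar\Delta_t\|_F^2\le k\delta^4U$.

The vector $y(t)$ is fresh noise (or zero when $t=0$) and is independent of $\bar\Delta_t$. Therefore

$$2\,\mathbb E\,y(t)^\top\Delta u(t)=2\,\mathbb E\,y(t)^\top\bar\Delta_tu(t)\ge-\tfrac12\mathbb E\|u(t)\|^2-2k\delta^4U.$$

Keep the costs of $y(t)$, $u(t)$ and $p(t+1)$ for $t\le T-2$, and drop the terms $\|\Delta u(t)\|^2$. This gives

$$\mathbb E\sum_{t<T}c(t)\ge3N(T-2)+U\big(\tfrac12-2Tk\delta^4\big)\ge3N(T-2).$$

Subtracting $TJ^*$ and dividing by $N$ proves the lemma. ∎

*Proof of Corollary 3.* At most $q(q-1)^{k-1}$ vertices lie at distance $k\ge1$ from a given vertex. The norm of a symmetric nonnegative matrix is at most its largest row sum.

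(a) For $\gamma>\beta$, summing over distances gives

$$\lambda\le C,\qquad \lambda_\kappa\le Ce^{-(\gamma-\beta)\kappa},\qquad d(s)\le Cs^{\beta/(2\gamma)}.$$

In (4), take $T_0=\lceil T^{2\gamma/(4\gamma-\beta)}\rceil$, and let $h$ and $\kappa$ be sufficiently large multiples of $\ln T$, rounded up. This gives the upper bound, since $2\gamma/(4\gamma-\beta)>1/2$.

For the lower bound, choose an integer $\kappa$ such that $k=(q-1)^{\kappa-1}$ is within a factor $q$ of $T^{\beta/(4\gamma-\beta)}$. Connected $q$-regular graphs of girth greater than $2\kappa$ exist [21], and they have $|\mathcal N_j^\kappa|\ge k$. Both $\sqrt{kT}$ and $Tke^{-2\gamma\kappa}$ have order $T^{2\gamma/(4\gamma-\beta)}$. Apply Lemma 11.

(b) For $\gamma<\beta$, splitting each row sum at distance $\ln N/\beta$ gives $\lambda\le CN^{1-\gamma/\beta}$. Theorem 1 then gives the upper bound on $T_\varepsilon$ for every graph.

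With probability tending to one, a random $q$-regular graph has diameter $(1+o(1))\ln N/\beta$ [20]. For such graphs, the right side of (1) is $N^{\min\{1,\,2-2\gamma/\beta\}+o(1)}$. Theorem 2(a) gives the matching lower bound on $T_\varepsilon$.

Finally, given a large $T$, take such a graph with $N=2T^a$ vertices, for a sufficiently large fixed integer $a$. Then (1) holds, so $\mathcal R_q(T)\ge c_0T$. ∎

*Proof of Corollary 4.* Subexponential growth bounds the row sums of $W$ for each $\gamma>0$. Theorem 1 then gives scalability.

Otherwise, there are $b>0$ and arbitrarily large integers $\kappa$ for which some graph in the family has $|\mathcal N_i^\kappa|\ge e^{b\kappa}$. By transitivity, this holds for every $i$. Choose a maximal set of centers at mutual distance at least $2\kappa$, and assign each vertex to a nearest center.

Let $q\ge2$ bound the degrees. Each resulting group has between $e^{b\kappa}$ and $q^{2\kappa}$ agents, and diameter less than $4\kappa$. With $\gamma=b/8$ and $T=\kappa^2$, every group satisfies (1) once $\kappa$ is large. Theorem 2 gives $\mathcal R(\kappa^2)\ge c_0\kappa^2$. Thus $T_\varepsilon$ is unbounded over the family for $\varepsilon<c_0$. ∎
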